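# THE REDUNDANCY OF PIECEWISE STATIONARY SOURCES WITH AN UNKNOWN LAW OF CHANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical redundancy bound for piecewise stationary sources describes sources that are typical under a uniform prior on transition times and segmental parameters. We determine the cost of not knowing the prior. The segments are memoryless or Markov of a fixed order over a fixed finite alphabet, with $k$ free parameters, and their boundaries are not observed. If the pairs (length, parameter) are drawn independently from an arbitrary unknown law, the minimax redundancy of $n$ letters, average or pointwise, is of exact order $n^{\gamma}$, where $\gamma=(k+2)/(k+4)$. The upper bound needs no probabilistic assumption on the pairs. One strongly sequential code comes within $O(n^\gamma)$ nats of any competing code, for every source and almost every reordering of its completed segments. We find the order of this price under every bound on the segment length. For sources with at most $q\le n^\gamma$ segments, we show that it equals the Shamir–Costello bound minus $\log q!$, up to $O(q)$. For stationary versions of the random sources, the minimax risk of predicting the next letter is of exact order $n^{-2/(k+4)}$. No claim is made about computational efficiency.

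**Index Terms:** Piecewise stationary source, universal coding, minimax redundancy, renewal process, empirical Bayes, permutation mixture, prediction.

## 1. Introduction

Data composed of pieces with different statistics are commonly modeled by piecewise stationary sources (PSS's). Suppose that $n$ letters form $q$ segments of mean length $m=n/q$, each governed by $k$ unknown parameters. Merhav [16], for fixed $q$, and Shamir and Costello [19], for all $q=o(n)$, showed that for almost all sources the total redundancy of any code is at least $1-\varepsilon$ times

$$\left(\tfrac12kq+q-1\right)\log m. \tag{1.1}$$

Sequential codes for memoryless segments were developed by Willems [25], and were brought to this level by Shamir and Merhav [21].

Here "almost all" refers to a uniform prior, and the codes are mixtures under priors fixed in advance. A source whose segments have recurring lengths, or clustered parameters, lies in the exceptional set and may be far cheaper than (1.1). The case of a small pool of recurring parameters was studied in [6], [20]. A general description of such regularity is standard in Bayesian change point analysis [2], [4]: the pairs (length, parameter) are drawn independently from a law $G$. We call $G$ the *law of change*, and the source a *renewal PSS*. Usually $G$ is specified by hand or learned within a restricted model [26]. We ask what it costs to know nothing about it.

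The closest earlier result is that of Csiszár and Shields [8], refined in [11]. They proved that an observed renewal process with an unknown interarrival law has redundancy of order $\sqrt n$. The corresponding prediction risk was found in [14] and is attained in polynomial time in [7]. In those problems the renewals are visible and the segments carry no parameters. Their method, counting multisets of segment types, gives only $O(n^{(k+1)/(k+2)})$ for a renewal PSS. Also related are the learning of binomial mixtures [24] and the theory of permutation mixtures [15], [23], where the individual observations are delimited for the observer. To our knowledge, the redundancy of renewal PSS's has not been determined.

Our results hold for Markov segments of any fixed order over any fixed finite alphabet, with all transition probabilities allowed. Put

$$d=\frac k2+1,\qquad \gamma=\frac d{d+1}=\frac{k+2}{k+4}.$$

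We show that the average and pointwise minimax redundancies of renewal PSS's are both of order

$$n^{\gamma}. \tag{1.2}$$

For binary memoryless segments this is $n^{3/5}$. Formally setting $k=0$ gives the exponent of [8].

The upper bound is a statement about individual sources, in the spirit of Robbins' compound decision theory [18]. Take any PSS, and let a competitor design a code knowing all its segment lengths and parameters, but not the order of the completed segments. A single universal code comes within $O(n^\gamma)$ nats of this competitor for almost every order. No collection of segments is exceptional.

We also determine how the price of this guarantee depends on the segments. For sources with at most $q$ segments, where $q\le m^d$, it is

$$\left(\tfrac12kq+q-1\right)\log m-\log q!+O(q). \tag{1.3}$$

The condition $q\le m^d$ is the same as $q\le n^\gamma$. Beyond that point the price stays of order $n^\gamma$, so it becomes negligible per segment once $q/m^d\to\infty$. If instead all segments have length at most $M\le n^{1/(d+1)}$, the price is of order

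$$M^d\,\lambda\,\min(\lambda,M)^{k/2},\qquad \lambda=1+\log\frac n{M^{d+1}}. \tag{1.4}$$

The same expression gives the redundancy of renewal PSS's with these lengths.

The exponent has a simple explanation. There are about $M^d$ distinguishable segments of length at most $M$, which is why a segment costs $d\log m$ in (1.1). Listing all of them takes about $M^{d+1}$ letters. Thus $n$ letters can reveal about $n^{d/(d+1)}$ features of $G$. A similar gap between counting types and counting distinguishable sources occurs for patterns [1].

Two difficulties stand between this count and a proof. Rounding each parameter to its statistical resolution loses a constant per segment, which is too much when $q\gg n^\gamma$. We instead dominate the sources by functions from a linear space of small dimension. In the converse, the transitions are hidden, and for large $q$ the data reveal $G$ at a finer resolution than that of any one segment. We recover this information by estimating Fourier coefficients of $G$.

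Section 2 defines the model, and Section 3 collects the general tools. Section 4 proves the lower bounds. Section 5 proves the matching upper bounds and applies them to prediction.

## 2. Notation and Definitions

Let $\Sigma=\{0,\dots,r-1\}$ with $r\ge2$, and fix an order $s\ge0$. A *state* is a word $\sigma\in\Sigma^s$. A segmental parameter is an array $\theta=(\theta(a|\sigma))$ of transition probabilities, and $\Theta$ is the set of all such arrays, boundary included. We identify $\theta$ with its $k=(r-1)r^s$ coordinates with $a\le r-2$. Memoryless segments correspond to $s=0$.

Let $p^\ell_{\theta,\nu}$ be the law of $\ell$ letters generated from an unobserved initial state with law $\nu$. We write $p^\ell_\theta$ when $\nu$ is stationary for $\theta$, fixing a measurable choice if there are several. For functions $f$ on $\Sigma^\ell$ and $f'$ on $\Sigma^{\ell'}$, define $(f*f')(xy)=f(x)f'(y)$ on $\Sigma^{\ell+\ell'}$.

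A PSS of length $n$ is a list $\psi=((\ell_1,\theta_1),\dots,(\ell_q,\theta_q))$ with $\sum_i\ell_i=n$. Its law is

$$P_\psi=p^{\ell_1}_{\theta_1}*\cdots*p^{\ell_q}_{\theta_q}.$$

Let $\Lambda_n$ be the class of all such lists. The subclass $\Lambda_n(q)$ consists of those with at most $q$ segments, and $\Lambda_n[M]$ of those with all $\ell_i\le M$. We allow $M=\infty$.

The last segment may have been cut short by the horizon, so we leave it in place. For a permutation $\pi$ of the first $q-1$ segments, let $\pi\psi$ be the rearranged list, and put

$$\bar P_\psi=\frac1{(q-1)!}\sum_\pi P_{\pi\psi}. \tag{2.1}$$

For a law $G$ on $\mathbb N\times\Theta$, draw pairs $(\ell_i,\theta_i)$ independently from $G$ and concatenate the resulting independent segments. The law of the first $n$ letters is the renewal PSS $P_G^n$.

Logarithms are natural, and redundancies are not divided by $n$. We ignore integer length constraints and identify a code with a probability mass function (PMF) $Q$. Its redundancy on $P$ is then $D(P\|Q)$. Positive constants $C$ and $\kappa$ depend only on $r$ and $s$, and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. The Euclidean norm is $\|\cdot\|$, and $e_v$ is a coordinate vector.

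Finally, for $1\le M\le\infty$, let

$$M_*=\min\big(M,n^{1/(d+1)}\big),\quad \lambda=1+\log\frac n{M_*^{d+1}},\quad \Phi(n,M)=M_*^d\,\lambda\min(\lambda,M_*)^{k/2}. \tag{2.2}$$

In particular, $\Phi(n,M)=n^\gamma$ for $M\ge n^{1/(d+1)}$.

## 3. Redundancy, Capacity, and Rearrangements

For a family $\mathcal P$ of PMF's on $\Sigma^n$, the average and pointwise minimax redundancies are

$$R(\mathcal P)=\min_Q\sup_{P\in\mathcal P}D(P\|Q),\qquad R^*(\mathcal P)=\min_Q\sup_{P\in\mathcal P}\max_x\log\frac{P(x)}{Q(x)}.$$

Clearly $R\le R^*$, and neither changes if mixtures of members are added to $\mathcal P$. The redundancy-capacity theorem [9], [12] states that $R(\mathcal P)$ is the supremum, over priors on $\mathcal P$, of the mutual information between the source and $X^n$. Shtarkov's formula [22] states that

$$R^*(\mathcal P)=\log\sum_x\sup_{P\in\mathcal P}P(x). \tag{3.1}$$

Let $R_n[M]$ and $R^*_n[M]$ be these quantities for the renewal PSS's whose lengths are at most $M$. For $\mathcal A\subseteq\Lambda_n$, let $\Gamma(\mathcal A)$ and $\Gamma^*(\mathcal A)$ be these quantities for $\{\bar P_\psi:\psi\in\mathcal A\}$. The meaning of $\Gamma$ comes from the identity

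$$D(\bar P_\psi\|Q)=\mathbb E_\pi D(P_{\pi\psi}\|Q)-\min_{Q'}\mathbb E_\pi D(P_{\pi\psi}\|Q'), \tag{3.2}$$

where $\pi$ is uniform. Thus $\Gamma$ is the least worst-case excess over a competitor who knows everything about $\psi$ except the order. This is the price described in Section 1.

In a renewal PSS, given the number of segments begun by time $n$ and the last of them, the earlier pairs are exchangeable. Hence $P_G^n$ is a mixture of laws $\bar P_\psi$, and

$$R_n[M]\le\Gamma(\Lambda_n[M]),\qquad R^*_n[M]\le\Gamma^*(\Lambda_n[M]). \tag{3.3}$$

The first lemma below uses an argument of Feder and Merhav [10] to pass from the average in (3.2) to almost every order.

**Lemma 3.1.** *Suppose that $\bar P_\psi\le e^{\Gamma_0}Q$. For every code $Q'$ and every $y>0$, all but a fraction $e^{-y}$ of the permutations $\pi$ satisfy*

$$D(P_{\pi\psi}\|Q)\le D(P_{\pi\psi}\|Q')+\Gamma_0+y.$$

*Proof.* Let $Z_\pi$ be the expectation of $Q'(X^n)/\bar P_\psi(X^n)$ under $P_{\pi\psi}$. By Jensen's inequality, $D(P_{\pi\psi}\|Q)\le D(P_{\pi\psi}\|Q')+\Gamma_0+\log Z_\pi$ whenever $D(P_{\pi\psi}\|Q')$ is finite. Since $\mathbb E_\pi Z_\pi\le1$, Markov's inequality gives the claim. ∎

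The second lemma uses the classical maximal determinant basis, also known as a barycentric spanner [3].

**Lemma 3.2.** *Let $\mathcal F$ be a family of nonnegative functions on a finite set, each of total mass at most $B$, whose span has dimension at most $K$. Then $\sum_x\sup_{f\in\mathcal F}f(x)\le KB$.*

*Proof.* Replace $\mathcal F$ by its closure, which is compact. Choose a basis $f_1,\dots,f_{K'}\in\mathcal F$ of the span with the largest absolute determinant. By Cramer's rule, every $f\in\mathcal F$ has coefficients in $[-1,1]$ in this basis. Hence $f\le\sum_jf_j$. ∎

## 4. The Lower Bounds

We begin with two estimators. The first gives the lower bound in (1.3), and the second gives those in (1.2) and (1.4).

### 4.1. The Estimators

Put $b=1/(16r)$ and $\mathcal B=[b,2b]^k\subset\Theta$. For $\theta\in\mathcal B$, every transition probability is at least $b$. Also, each letter equals $0$ with conditional probability at most $1/16$, given the past.

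**Lemma 4.1.** *Let $J$ be sufficiently large, and observe $J$ consecutive letters of a segment with parameter $\theta\in\mathcal B$. The following statements hold even conditionally on the first $s+1$ of these letters and all earlier ones.*

*(a) There is an estimator with $\mathbb E\|\hat\theta-\theta\|^2\le C/J$.*

*(b) Let $L\ge1$ be an integer, $V=\{0,\dots,L-1\}^k$, and $\theta_v=b(\mathbf 1+v/L)$ for $v\in V$. Put $A=\exp(C_1L^2/J)$, where $C_1$ depends only on $r$ and $s$. There is a randomized statistic $U\in\mathbb R^V$ such that $\|U\|\le A$ always, and*

$$\|\mathbb EU-e_v\|\le CAe^{-\kappa J}\quad\text{when }\theta=\theta_v.$$

*Proof.* Generate the letters after the first $s+1$ from independent i.i.d. sequences $y_{\sigma,1},y_{\sigma,2},\dots$ with laws $\theta(\cdot|\sigma)$, letting the $t$th visit to $\sigma$ emit $y_{\sigma,t}$. Let $N_\sigma$ be the number of letters so observed from state $\sigma$. Each block of $s+1$ letters contributes to $N_\sigma$ with conditional probability at least $b^s$. By the Chernoff bound, for $\mu=\kappa J$ with a suitably small $\kappa$,

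$$\Pr\big(\min_\sigma N_\sigma<2\mu\big)\le Ce^{-\kappa' J} \tag{4.1}$$

for some constant $\kappa'>0$. For (a), use the frequencies of the first $\lceil\mu\rceil$ letters from each state, or a fixed point of $\mathcal B$ if there are too few.

For (b), we use Poisson product estimators, as in [5]. Let $\tau_\sigma$ be independent Poisson variables of mean $\mu$. For $u\in V$, let $\omega=2\pi u/b$, with coordinates indexed by $(\sigma,a)$, and put $\omega_{\sigma,r-1}=0$. Define

$$Z_u=\prod_\sigma\prod_{t\le\tau_\sigma}\Big(1+\frac{\mathrm i\,\omega_{\sigma,y_{\sigma,t}}}\mu\Big).$$

Let $A=\exp\big(r^s(2\pi L/b)^2/\mu\big)$. The Poisson generating function gives, for $\theta=\theta_v$,

$$\mathbb EZ_u=e^{\mathrm i\langle\omega,\theta\rangle}=e^{2\pi\mathrm i\langle u,v\rangle/L},\qquad \mathbb E|Z_u|^2\le A.$$

Let $\mathcal E$ be the event that $\tau_\sigma\le2\mu\le N_\sigma$ for all $\sigma$. On $\mathcal E$, every $Z_u$ is observable and $|Z_u|\le A$. Put

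$$U_{v'}=\operatorname{Re}\,L^{-k}\sum_{u\in V}e^{-2\pi\mathrm i\langle u,v'\rangle/L}Z_u\mathbf 1_{\mathcal E}.$$

Parseval's identity gives $\|U\|\le A$. Together with the Cauchy–Schwarz inequality, it also gives

$$\|\mathbb EU-e_v\|^2\le\max_u|\mathbb EZ_u\mathbf 1_{\mathcal E^c}|^2\le A\Pr(\mathcal E^c).$$

The last probability is exponentially small in $J$, by (4.1) and the Poisson tail bound. ∎

When $L\gg\sqrt J$, neighboring points $\theta_v$ cannot be told apart from $J$ letters. Part (b) shows that their frequencies among many segments can still be estimated.

### 4.2. The Bound for Few Segments

We need (1.1) with an error of $O(1)$ per segment, under a prior that is invariant under rearrangement.

**Theorem 4.1.** *For $1\le q\le n$ and $m=n/q$,*

$$\Gamma(\Lambda_n(q))\ge\left(\tfrac12kq+q-1\right)\log m-\log q!-Cq.$$

*Proof.* We may assume that $m$ is large, since otherwise the right side is negative for a suitable $C$. Let $J=\lfloor m/3\rfloor$. Independently draw $\theta_1,\dots,\theta_q$ uniformly from $\mathcal B$, and $\ell_1,\dots,\ell_{q-1}$ uniformly from $\{2J+1,\dots,3J\}$. The remaining length $\ell_q$ is at least $3J$. Put $t_i=\ell_1+\dots+\ell_i$. We expand $I(\psi;X^n)$ by the chain rule in the order

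$$\theta_1,\ \theta_2,\ \ell_1,\ \theta_3,\ \ell_2,\ \dots,\ \theta_q,\ \ell_{q-1}.$$

The first $J$ letters lie in segment 1. For $i\ge1$, the positions $t_{i-1}+3J+1,\dots,t_{i-1}+4J$ lie in segment $i+1$, and are known when $\theta_{i+1}$ is reached. By Lemma 4.1(a) and the Gaussian maximum entropy bound, each parameter contributes at least $\frac k2\log m-C$.

When $\ell_i$ is reached, $t_{i-1}$, $\theta_i$ and $\theta_{i+1}$ are known. Let

$$\Delta=\min_\sigma|\theta_i(0|\sigma)-\theta_{i+1}(0|\sigma)|.$$

For $2J<u\le3J$, let $\sigma$ be the $s$ letters preceding position $t_{i-1}+u$, and set

$$\xi_u=\operatorname{sgn}\big(\theta_i(0|\sigma)-\theta_{i+1}(0|\sigma)\big)\Big(\mathbf 1\{X_{t_{i-1}+u}=0\}-\frac{\theta_i(0|\sigma)+\theta_{i+1}(0|\sigma)}2\Big).$$

Then $|\xi_u|\le1$. Given $\psi$ and the past, the mean of $\xi_u$ is at least $\Delta/2$ for $u\le\ell_i$, and at most $-\Delta/2$ for $u>\ell_i+s$.

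Let $\hat\ell_i\in\{2J+1,\dots,3J\}$ maximize the partial sums of $\xi_u$. If $|\hat\ell_i-\ell_i|=j\ge6s/\Delta$, a sum of $j$ consecutive terms has deviated from its total drift by at least $j\Delta/4$. By Azuma's inequality, this has probability at most $2e^{-\kappa j\Delta^2}$.

Consequently, given the parameters, $\mathbb E|\hat\ell_i-\ell_i|\le C\Delta^{-4}$, and the entropy of $\hat\ell_i-\ell_i$ is at most $C+4\log(1/\Delta)$. Since $\Pr(\Delta\le y)\le Cy$, we have $\mathbb E\log(1/\Delta)\le C$. Each length therefore contributes at least $\log m-C$, and

$$I(\psi;X^n)\ge\left(\tfrac12kq+q-1\right)\log m-Cq. \tag{4.2}$$

Now draw $\pi$ uniformly, and let $Y^n$ be generated by $\pi\psi$. Since $\pi\psi$ has the same law as $\psi$,

$$I(\psi;X^n)=I(\psi,\pi;Y^n)\le I(\psi;Y^n)+\log(q-1)!.$$

Given $\psi$, the law of $Y^n$ is $\bar P_\psi$. Thus $I(\psi;Y^n)\le\Gamma(\Lambda_n(q))$, and the theorem follows from (4.2). ∎

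### 4.3. The Bound for an Unknown Law of Change

As in [19], we exhibit a large set of distinguishable sources. Here its members are laws of change.

**Theorem 4.2.** *There is $n_0=n_0(r,s)$ such that, for all $n\ge n_0$ and $1\le M\le\infty$,*

$$R_n[M]\ge\kappa\,\Phi(n,M).$$

*Proof.* First assume that $M\ge M_0$ and $\lambda\ge\lambda_0$, where $M_0$ and $\lambda_0>1$ are large constants. In particular, $M_*=M$. For a small constant $\eta>0$, chosen before $M_0$ and $\lambda_0$, put

$$J=\lfloor M/5\rfloor,\qquad L=\big\lfloor\sqrt{\eta J\min(\lambda,J)}\big\rfloor,\qquad W=\{4J+1,\dots,5J\},\qquad K=JL^k.$$

Take $V$, $U$ and $A$ from Lemma 4.1(b). Then

$$K\asymp M^d\min(\lambda,M)^{k/2},\qquad A\le e^{C_1\eta\min(\lambda,J)}. \tag{4.3}$$

*Step 1: The sources.* Each $g\in[0,1]^{W\times V}$ defines a law of change $G_g$. With probability $1/2$, a segment is a *marker*, consisting of $2J$ zeros. Otherwise it is a *payload*, with a pair drawn from a law $H_g$. This law gives mass $g_{\ell,v}/K$ to $(\ell,\theta_v)$, and the remaining mass to the pair $(4J,\theta_{\mathbf 0})$.

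A *group* is a maximal run of consecutive payloads. Groups are i.i.d., and a group has $j$ payloads with probability $2^{-j}$.

Prefix the data with $2J$ zeros, and delete every maximal run of at least $2J$ zeros. Call the nonempty pieces between the deleted runs *words*. Every word lies within one group, and a group of $j$ payloads produces at most $4j$ words.

For a word $w$, define $\varphi(w)\in\mathbb R^{W\times V}$ as follows. If $|w|\in W$, let $\varphi(w)=e_{|w|}\otimes U$, where $U$ is computed from the first $J$ letters of $w$ with fresh auxiliary randomness. Otherwise let $\varphi(w)=0$. For a group, let $\chi$ be its number of words and $\xi$ the sum of $\varphi$ over them. Thus

$$\chi\le4j,\qquad\|\xi\|\le4Aj. \tag{4.4}$$

*Step 2: The mean contribution of a group.* Call a payload *bad* if it contains $J$ consecutive zeros. This has probability at most $5J\cdot16^{-J}$. A group with no bad payload produces exactly one word. If the group has two or more payloads, this word is longer than $6J$, so $\xi=0$. A single payload of length $4J$ also gives $\xi=0$.

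Consider a single payload $(\ell,\theta_v)$ with $\ell\in W$. Let $a$ and $a'$ be its numbers of leading and trailing zeros, each capped at $J$. Unless the payload is bad, its word has length $\ell-a-a'$, and $U$ is computed from positions $a+1,\dots,a+J$.

With $U$ always computed from these positions, $(a,U)$ depends on the first $2J$ letters, while $a'$ depends on the last $J$. These blocks are more than $J$ positions apart. Every state is reached from every other in $s$ steps with probability at least $b^s$. By Doeblin's coupling, the joint law of the two blocks is therefore within $Ce^{-\kappa J}$ in total variation of the product of their laws. Moreover, Lemma 4.1(b) and the strong Markov property give

$$\|\mathbb E[U\mid a]-e_v\|\le CAe^{-\kappa J}.$$

It follows that $\mathbb E\xi$ is within $CAe^{-\kappa J}$ of $Te_{\ell,v}$, where the matrix $T$ is defined by

$$Te_{\ell,v}=\sum_{\ell'\in W}\Pr(\ell-a-a'=\ell')\,e_{\ell',v}.$$

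The diagonal entries of $T$ are at least $7/8$. For $i\ge1$, the part of $T$ that lowers the length by $i$ is a weighted shift, with weights at most $(i+1)16^{-i}$. Hence, in operator norm,

$$\|T-I\|\le\tfrac18+\sum_{i\ge1}(i+1)16^{-i}<\tfrac12. \tag{4.5}$$

Put $\varepsilon=CAe^{-\kappa J}$. Condition on the pairs of a group of size $j$. By the preceding discussion and (4.4), the mean of $\chi$ is within $j^2\varepsilon$ of 1. The mean of $\xi$ is within $j^2\varepsilon$ of $Te_{\ell,v}$ for a single payload $(\ell,\theta_v)$ with $\ell\in W$, and within $j^2\varepsilon$ of zero in all other cases. These conditional means do not depend on $g$.

The total variation distance between $H_g^{\otimes j}$ and $H_{g'}^{\otimes j}$ is at most $j\|g-g'\|/\sqrt K$. Averaging over the group therefore gives

$$\mathbb E_g\xi=\frac{Tg}{2K}+\zeta(g),\qquad\mathbb E_g\chi=1+\zeta_0(g),$$

where $\zeta$ and $\zeta_0$ are bounded by $C\varepsilon$ and are Lipschitz with constant $C\varepsilon/\sqrt K$.

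By (4.3) and $K\le J^{k+1}$, choosing $\eta$ small and then $M_0$ large makes $\varepsilon\sqrt K$ as small as we wish. In particular, $\mathbb E_g\chi\in[\frac12,2]$ and $\|\mathbb E_g\xi\|\le2$. For $F(g)=\mathbb E_g\xi/\mathbb E_g\chi$, inequality (4.5) now gives

$$\|F(g)-F(g')\|\ge\Big(\frac1{8K}-\frac{C\varepsilon}{\sqrt K}\Big)\|g-g'\|\ge\frac{\|g-g'\|}{10K}. \tag{4.6}$$

*Step 3: Estimating $F(g)$.* Let $N=\lfloor n/(100M)\rfloor$. Sum $\varphi$ over the first $N$ words completed within $X^n$, or over all completed words if there are fewer, and divide by $N$. Call the result $Y$.

Let $N'=\lfloor N/\mathbb E_g\chi\rfloor\le2N$. The expected number of segments up to and including the first marker after group $N'$ is $4N'$. By Markov's inequality, this marker ends by time $n$ with probability at least $1-8NM/n\ge0.92$. On that event, since $\|\varphi\|\le A$,

$$\Big\|NY-\sum_{i\le N'}\xi_i\Big\|\le A\,\Big|N-\sum_{i\le N'}\chi_i\Big|.$$

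The groups are i.i.d., so second moments and (4.4) give

$$\mathbb E\Big|N-\sum_{i\le N'}\chi_i\Big|\le C\sqrt N,\qquad\mathbb E\Big\|\sum_{i\le N'}\xi_i-NF(g)\Big\|\le CA\sqrt N.$$

Hence there is a constant $C_2$ such that, for every $g$,

$$\Pr\big(\|Y-F(g)\|\le C_2A/\sqrt N\big)\ge\tfrac12. \tag{4.7}$$

*Step 4: Counting.* Let $\delta=20C_2A\sqrt{K/N}$. Choose a maximal set $\mathcal S\subset[0,1]^K$ with mutual distances greater than $\delta\sqrt K$. The balls of this radius around its points cover the cube, so

$$|\mathcal S|\ge(\delta\sqrt{2\pi e})^{-K}.$$

By (4.6) and (4.7), a point $g\in\mathcal S$ can be decoded from $Y$ with probability at least $1/2$. Also, by (4.3),

$$K/N\le C\lambda^{k/2}e^{-\lambda},\qquad\delta\le C\lambda^{k/4}e^{(C_1\eta-1/2)\lambda}.$$

For small $\eta$ and large $\lambda_0$, this gives $|\mathcal S|\ge e^{K\lambda/4}$. Fano's inequality for the uniform prior on $\mathcal S$ yields

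$$R_n[M]\ge\tfrac18K\lambda-\log2\ge\kappa\,\Phi(n,M).$$

Two cases remain. If $\lambda<\lambda_0$, then $\Phi(n,M)\le Cn^\gamma$. Apply the case just proved to $M'=\lfloor(ne^{-\lambda_0})^{1/(d+1)}\rfloor\le M$, which exceeds $M_0$ for large $n$. This gives $R_n[M]\ge\kappa n^\gamma$.

If $M<M_0$, then $\Phi(n,M)\le C\log n$. Segments of length one with a common parameter produce every memoryless source, and the minimax redundancy of that class is at least $\kappa\log n$ [17]. ∎

## 5. Tightness and Achievability

### 5.1. The Upper Bounds

Polynomial approximation is a familiar way to bound the entropy of mixtures [13]. We need a one-sided version that holds at every sequence and is uniform up to the boundary of $\Theta$.

**Lemma 5.1.** *For every $\ell\ge1$ and every real $\alpha\ge1$, there is a linear space of real functions on $\Sigma^\ell$, of dimension at most $C(\ell\min(\ell,\alpha))^{k/2}$, with the following property. For all $\theta\in\Theta$ and all initial laws $\nu$, the space contains a function $f$ such that*

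$$f\ge p^\ell_{\theta,\nu},\qquad\sum_xf(x)\le1+e^{-\alpha}.$$

*Proof.* For a fixed initial state $\sigma_0$, the law $p^\ell_{\theta,\sigma_0}$ is a polynomial in $\theta$ of degree at most $\ell$. The laws $p^\ell_{\theta,\nu}$ thus span a space of dimension at most $r^s(\ell+1)^k$. This settles the case $\alpha\ge\ell$.

Otherwise put $\delta=\sqrt{\alpha/\ell}<1$. A *cell* is specified by a letter $a_\sigma$ for every state, and by integers $0\le j_{\sigma,a}\le1/\delta$ for $a\ne a_\sigma$. It consists of those $\theta$ for which

$$\theta(a_\sigma|\sigma)\ge1/r,\qquad\delta^2j_{\sigma,a}^2\le\theta(a|\sigma)\le\delta^2(j_{\sigma,a}+1)^2\quad(a\ne a_\sigma).$$

At most $C\delta^{-k}$ cells cover $\Theta$. Fix a nonempty cell and a point $\theta^\circ$ in it. Write

$$\theta(a|\sigma)=\theta^\circ(a|\sigma)+\delta^2(2j_{\sigma,a}+1)u_{\sigma,a}\qquad(a\ne a_\sigma),$$

and let $\theta(a_\sigma|\sigma)$ complete the row sum to one. Points of the cell have $u\in[-1,1]^k$.

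Now allow complex $u$ with all $|u_{\sigma,a}|\le2$. For $x\ge0$ and complex $w$,

$$|x+w|-\operatorname{Re}(x+w)\le\min\Big(2|w|,\frac{|w|^2}{2x}\Big),$$

where only the first term is used if $x=0$. Apply this with $x=\theta^\circ(a|\sigma)$. For $a\ne a_\sigma$, the right side is at most $18\delta^2$. For $a=a_\sigma$, we have $x\ge1/r$ and $|w|\le6r\delta$, so it is at most $18r^3\delta^2$.

The real parts in each row sum to one, and hence $\sum_a|\theta(a|\sigma)|\le1+C\delta^2$. Summing over the letters one at a time gives

$$\sum_x|p^\ell_{\theta,\sigma_0}(x)|\le(1+C\delta^2)^\ell\le e^{C\alpha}.$$

Expand $p^\ell_{\theta,\sigma_0}=\sum_{\mathbf i}u^{\mathbf i}f_{\sigma_0,\mathbf i}$ over multi-indices $\mathbf i$. Cauchy's formula on the torus $|u_{\sigma,a}|=2$ gives

$$\|f_{\sigma_0,\mathbf i}\|_1\le e^{C\alpha}2^{-|\mathbf i|}.$$

Let $\bar f$ be the sum of $|f_{\sigma_0,\mathbf i}|$ over all $\sigma_0$ and all $\mathbf i$ with some coordinate at least $L$. For $L=\lceil C'\alpha\rceil$, with $C'$ a large enough constant,

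$$\|\bar f\|_1\le r^sk2^{k-L}e^{C\alpha}\le e^{-\alpha}/2.$$

For $\theta$ in the cell, define

$$f=\bar f+\sum_{\sigma_0}\nu(\sigma_0)\sum_{\mathbf i\in\{0,\dots,L-1\}^k}u^{\mathbf i}f_{\sigma_0,\mathbf i}.$$

Then $p^\ell_{\theta,\nu}\le f\le p^\ell_{\theta,\nu}+2\bar f$. These functions span at most $r^sL^k+1$ dimensions per cell, and at most $C\delta^{-k}\alpha^k=C(\ell\alpha)^{k/2}$ dimensions in all. ∎

Averaging over rearrangements now reduces the problem to a count of multisets. As in [8], we bound this count by a generating function.

**Theorem 5.1.** *For all $n\ge1$ and $1\le M\le\infty$,*

$$\Gamma^*(\Lambda_n[M])\le C\,\Phi(n,M). \tag{5.1}$$

*If $m=n/q$ and $1\le q\le m^d$, then*

$$\Gamma^*(\Lambda_n(q))\le\left(\tfrac12kq+q-1\right)\log m-\log q!+Cq. \tag{5.2}$$

*Proof.* For each allowed length $\ell\le n$, choose $\alpha_\ell\ge1$. Fix a basis of the space given by Lemma 5.1, and call its $K_\ell$ elements *atoms of length $\ell$*.

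For a source $\psi$ with $q$ segments, let $f_i\ge p^{\ell_i}_{\theta_i}$ be the functions supplied by the lemma, and put

$$\tilde P_\psi=\frac1{(q-1)!}\sum_\pi f_{\pi(1)}*\cdots*f_{\pi(q-1)}*f_q.$$

Then $\tilde P_\psi\ge\bar P_\psi$, and the mass of $\tilde P_\psi$ is at most $\prod_i(1+e^{-\alpha_{\ell_i}})$.

The expression for $\tilde P_\psi$ is multilinear in the $f_i$ and symmetric in the first $q-1$ of them. Expand each $f_i$ in atoms. This places all the $\tilde P_\psi$ in the span of functions indexed by a multiset of atoms of total length less than $n$, together with one last atom. The length of the last atom is determined by the multiset.

For any $\beta>0$ and $0<z\le1$, the number of such multisets with at most $q-1$ members is at most

$$z^{-(q-1)}e^{\beta n}\prod_\ell(1-ze^{-\beta\ell})^{-K_\ell}. \tag{5.3}$$

Indeed, the product sums $z^{\text{size}}e^{-\beta\cdot\text{total length}}$ over all multisets. For $z=1$, no restriction on the size is needed. By (3.1) and Lemma 3.2, $e^{\Gamma^*}$ is at most (5.3), multiplied by $\max_\ell K_\ell$ and by the largest mass.

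To prove (5.1), take

$$z=1,\qquad\beta=M_*^d/n,\qquad\alpha_\ell=1+\log^+\frac1{\beta\ell}.$$

Then $e^{-\alpha_\ell}\le\beta\ell$, so every mass is at most $e^{\beta n}$. Also $-\log(1-e^{-\beta\ell})\le C\alpha_\ell e^{-\beta\ell}$ and $K_\ell\le C\ell^k$. Consequently,

$$\Gamma^*(\Lambda_n[M])\le2M_*^d+k\log\min(M,n)+C+C\sum_{\ell\le M}\big(\ell\min(\ell,\alpha_\ell)\big)^{k/2}\alpha_\ell e^{-\beta\ell}.$$

The terms before the sum are $O(M_*^d)$. If $M\ge n^{1/(d+1)}$, then $\beta=n^{-1/(d+1)}$, and the sum is at most

$$\sum_{\ell\ge1}\ell^{k/2}\alpha_\ell^de^{-\beta\ell}\le C\beta^{-d}=Cn^\gamma.$$

If $M<n^{1/(d+1)}$, then $\alpha_\ell=\lambda+\log(M/\ell)\le\lambda(1+\log(M/\ell))$. The sum is then at most

$$\lambda\min(\lambda,M)^{k/2}\sum_{\ell\le M}\ell^{k/2}\Big(1+\log\frac M\ell\Big)^d\le C\,\Phi(n,M).$$

To prove (5.2), take $\alpha_\ell=1$, $\beta=1/m$, and $z=q/(2m^d)\le1/2$. Every mass is at most $2^q$, and $K_\ell\le C\ell^{k/2}$. The logarithm of the product in (5.3) is at most

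$$2z\sum_\ell K_\ell e^{-\ell/m}\le Czm^d\le Cq.$$

Therefore

$$\Gamma^*(\Lambda_n(q))\le(q-1)\log\frac{m^d}q+\frac k2\log n+Cq.$$

Substituting $n=mq$ and $\log q!=q\log q+O(q)$ gives (5.2). ∎

**Corollary 5.1.** *For all $n\ge n_0(r,s)$, the following hold.*

*(a) For every $1\le M\le\infty$, each of $R_n[M]$, $R_n^*[M]$, $\Gamma(\Lambda_n[M])$ and $\Gamma^*(\Lambda_n[M])$ is of order $\Phi(n,M)$. Without a bound on the lengths, all four are of order $n^\gamma$.*

*(b) For $q\le n^\gamma$, both $\Gamma(\Lambda_n(q))$ and $\Gamma^*(\Lambda_n(q))$ are given by (1.3). For $n^\gamma\le q\le n$, both are of order $n^\gamma$.*

*Proof.* Part (a) combines (3.3), Theorem 4.2 and (5.1). The first assertion of (b) combines Theorem 4.1 and (5.2).

For $q\ge n^\gamma$, the upper bound is (5.1). For the lower bound, apply Theorem 4.1 with $q'=\lfloor\eta n^\gamma\rfloor\le q$. It gives at least $q'\big((d+1)\log(1/\eta)-C\big)-\log n$, which exceeds $\kappa n^\gamma$ for a small enough constant $\eta$. ∎

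### 5.2. One Code for All Sources

A PMF on infinite sequences defines, through arithmetic coding, a strongly sequential code. Such a code uses neither future letters nor the horizon.

**Theorem 5.2.** *There is a single strongly sequential code $Q$ with the following property. Let $\psi\in\Lambda_n$ have $q$ segments and maximal length $M$, and put*

$$\Gamma_\psi=\min\{\Gamma^*(\Lambda_n(q)),\Gamma^*(\Lambda_n[M])\}+\log(4n^3)\le Cn^\gamma.$$

*Then $\bar P_\psi(x^n)\le e^{\Gamma_\psi}Q(x^n)$ for every $x^n$. For every code $Q'$, even one designed for $\psi$, and every $y>0$, all but a fraction $e^{-y}$ of the permutations $\pi$ satisfy*

$$D(P_{\pi\psi}\|Q)\le D(P_{\pi\psi}\|Q')+\Gamma_\psi+y.$$

*Proof.* For each $n$, take the $2n$ PMF's that attain $\Gamma^*(\Lambda_n(q))$ and $\Gamma^*(\Lambda_n[M])$ for $1\le q,M\le n$. Extend each of them by uniform independent letters, and give it weight $1/(2n^2(n+1))$. These weights sum to one over all $n$. Their mixture $Q$ satisfies the first inequality, and Lemma 3.1 gives the second. ∎

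By (3.2) and Corollary 5.1, no code can guarantee an excess of smaller order than $n^\gamma$, on average over the rearrangements, for all $\psi$.

The theorem also gives a bound for the actual order of the segments. Let $H$ be the entropy of the empirical distribution of the first $q-1$ pairs. There are at most $e^{(q-1)H}$ distinct rearrangements, and so

$$\log\frac{P_\psi(x^n)}{Q(x^n)}\le(q-1)H+Cn^\gamma\qquad\text{for every }x^n.$$

For example, a source built from a bounded number of distinct pairs costs $O(q+n^\gamma)$ nats, although the code knows neither the pairs nor the boundaries.

### 5.3. Prediction

If $G$ has finite mean length, the renewal PSS has a stationary version. The segment covering time 1 is drawn with length bias, and time 1 is placed uniformly within it. Define

$$\rho_n=\inf_{\hat P}\sup_G\ \mathbb E\,D\big(P_{X_{n+1}|X^n}\,\big\|\,\hat P(\cdot|X^n)\big),$$

where the supremum is over these stationary sources. The upper bound below follows the reduction of Han, Jiang and Wu [14].

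**Theorem 5.3.** *For all $n\ge n_0(r,s)$, we have $\rho_n\asymp n^{-2/(k+4)}$.*

*Proof.* We first show that the minimax redundancy $\tilde R_n$ of the stationary sources is of order $n^\gamma$. Each of them is a mixture of laws $p^\ell_\theta*P_G^{n-\ell}$ with $\ell\le n$. By Lemmas 5.1 and 3.2,

$$\sum_x\sup_{\theta,\nu}p^\ell_{\theta,\nu}(x)\le C\ell^{k/2}. \tag{5.4}$$

Together with (3.1), (3.3) and (5.1), this gives $\tilde R_n\le Cn^\gamma$.

Conversely, let $n'=\lfloor n/2\rfloor$. By Theorem 4.2, some prior on laws with lengths at most $n'$ makes the mutual information between $G$ and a sample of $P_G^{n'}$ at least $\kappa n^\gamma$. Revealing the end of the first segment of the stationary source adds at most $\log n'$ to the mutual information, and exposes such a sample. Thus $\tilde R_n\ge\kappa n^\gamma$ for large $n$.

Next fix $G$. Let $h_t=H(X_{t+1}|X^t)$, which decreases to a limit $h_\infty$. Condition on the remaining length, the parameter and the state of the segment at time 1. Then $X^n$ is independent of the past, and has a law $p^\ell_{\theta,\nu}*P_G^{n-\ell}$ with $\ell\le n$. By (5.4), the sum in (3.1) for this family is at most $Cn^d$. Hence

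$$\sum_{t<n}(h_t-h_\infty)=I(X_{-\infty}^0;X^n)\le C\log n,\qquad h_n-h_\infty\le\frac{C\log n}n. \tag{5.5}$$

A predictor designed for $t$ letters may be applied to the last $t$ of $n$ letters. By stationarity, its risk then increases by exactly $h_t-h_n$. Take a code attaining $\tilde R_n$, apply its conditional probabilities in this way for $t=0,\dots,n-1$, and average them. Convexity, the chain rule and (5.5) give

$$\rho_n\le\frac{\tilde R_n+C\log n}n\le Cn^{\gamma-1}. \tag{5.6}$$

For the lower bound, the same observation and (5.5) give $\rho_t\le\rho_n+C(\log n)/n$ for $t\ge n$. Combining predictors into a code shows that $\tilde R_N\le\sum_{t<N}\rho_t$. Take $N=Bn$ for an integer $B$, and use (5.6) for the terms with $t<n$. Then

$$\kappa(Bn)^\gamma\le Cn^\gamma+Bn\rho_n+CB\log n.$$

Fixing $B$ large enough yields $\rho_n\ge\kappa n^{\gamma-1}$. Finally, $\gamma-1=-2/(k+4)$. ∎

## 6. Summary and Conclusions

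For memoryless and fixed-order Markov segments over a finite alphabet, we determined the cost of not knowing the law by which a source changes. Its exact order is $n^{(k+2)/(k+4)}$, and the same amount suffices to compete with any code on almost every rearrangement of any source. The quantity $m^{k/2+1}$, whose logarithm is the classical cost of one segment, is also the number of segments beyond which the law of change can be learned at a vanishing cost per segment.

The symmetry among segments cannot be replaced by an arbitrary first-order Markov dependence between the pairs. Any list of distinct pairs is the trajectory of a deterministic chain, so that class approximates every PSS and has linear redundancy.

Two questions remain open. We have not found the leading constants in (1.2) and (1.4), and we do not know whether a polynomial-time code attains these orders.
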